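# Dimension-free estimation of the error of PCA under arbitrary covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how accurately the realized error of principal component analysis (PCA) can be estimated from the sample that produced it. The data are normal, and the dimension and the covariance matrix are arbitrary. We prove a finite-sample inequality for an explicit function of the sample eigenvalues. It shows that the angle between a sample principal component and the true principal space is estimated to order $1/(\hat\gamma\sqrt n)$, where $\hat\gamma$ is the observed relative eigengap. No condition is placed on the population spectrum. For a fixed number of components and a relative population gap of at least $\gamma\le 1/2$, the minimax rate for estimating the squared Frobenius error is $\min\{1,(n\gamma^2)^{-1/3}\}$. It involves neither the dimension nor logarithmic factors, and it is attained without knowing $\gamma$. Thus the error of PCA can be estimated uniformly if and only if $n\gamma^2\to\infty$, whether or not PCA itself is consistent.

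*Keywords:* high dimension, loss estimation, minimax rate, phase transition, principal space

## 1. Introduction

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors and let $S=n^{-1}\sum_i X_iX_i^T$. PCA replaces the matrix $V$ of the first $r$ eigenvectors of $\Sigma$ by the matrix $\hat V$ of the first $r$ eigenvectors of $S$. Our problem is to estimate, from the same data, the random and unobserved error
$$L=\|\hat V\hat V^T-VV^T\|_F^2. \tag{1}$$

The question comes from Wang and Xu, who test the equality of two means after projecting out an estimated principal space. For a projection independent of the data, their Theorem 11 ties the validity of the normal approximation to the size of $L$. Their Theorem 10 finds the order of $L$ for strong spikes over a bounded bulk. After its proof they remark in one line that the error of PCA can, surprisingly, be estimated well. They do not pursue the remark. We show that it needs neither strong spikes nor a bounded bulk, and we determine the best possible accuracy.

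Earlier work treats three separate regimes.

When the effective rank of $\Sigma$ is small compared with $n$, Koltchinskii and Lounici (2017) obtain data-driven limit theorems for $L$ by sample splitting. Naumov et al. (2019) and Jirak and Wahl (2022) use the bootstrap. These are perturbation arguments, and they require PCA to be consistent.

When $p/n$ has a finite limit, the limiting angles are known from Paul (2007) and Mestre (2008), and Bao et al. (2022) develop inference in the spiked model. Ding (2015) and Dey and Lee (2019) estimate the angle by a function of the sample eigenvalues. Up to normalization, **the estimator studied here is theirs**. Its known consistency requires a bounded and convergent population spectrum, and a simple spike that stays above the phase transition of Baik et al. (2005).

When $n$ is fixed and $p\to\infty$ in a factor model, Bernstein et al. (2026) estimate the same angle using the average of the trailing sample eigenvalues.

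Several of these papers allow non-normal data. None gives a guarantee that is uniform in $\Sigma$, and to our knowledge the optimal rate for estimating $L$ was unknown. For the analogous question in sparse regression, see Cai and Guo (2018).

Theorem 1 below is a single inequality that holds for every $n$, $p$ and $\Sigma$. For normal data it covers the three regimes, the ranges between them, the critical window and the subcritical phase. Theorem 2 shows that the resulting rate $(n\gamma^2)^{-1/3}$ is minimax. For comparison, consistent estimation of $V$ itself requires $n\gamma^2\gg p$ in the rank-one spiked model (Cai et al., 2013).

The main difficulty is to control the spectral edge at its natural scale, for an arbitrary population spectrum and with no logarithmic loss. For a flat bulk, Bloemendal et al. (2016) obtain such control from local laws, up to factors $n^{\epsilon}$. We use a different route. We evaluate the resolvent at the random point where its trace takes a prescribed value, which is the barrier of Batson et al. (2012). We then integrate by parts along a traceless matrix field, which yields a closed moment inequality (Lemma 3). Moment bounds from loop equations have been used for $\beta$-ensembles by Bourgade et al. (2022).

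Section 2 states the model and Section 3 derives the estimator. Section 4 gives the finite-sample theory and Section 5 the minimax rate. Section 6 concludes. The proofs are in the Appendix.

## 2. Model and assumptions

Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_1,\dots,v_p$. Put $V=(v_1,\dots,v_r)$, breaking ties in any fixed way. The only standing assumption is the following.

**Assumption 1.** *$nS$ has the Wishart distribution $W_p(n,\Sigma)$, with $1\le r<\min(n,p)$ and $\lambda_{r+1}>0$.*

This includes the pooled covariance matrix of two normal samples, with $n=n_1+n_2-2$.

Let $X$ be the $n\times p$ data matrix and $G=XX^T$. Denote the eigenvalues of $G$ by $\ell_1\ge\dots\ge\ell_n$. These are the nonzero eigenvalues of $nS$, padded with zeros if necessary. The nonzero ones are almost surely distinct. Let $\hat v_k$ be the $k$th eigenvector of $S$, and define $\theta_k\in[0,\pi/2]$ by $\cos\theta_k=\|V^T\hat v_k\|$. Then
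$$L=2\sum_{k=1}^r\sin^2\theta_k .$$
For $k\le r$, the population and sample relative gaps are
$$\gamma_k=1-\frac{\lambda_{r+1}}{\lambda_k},\qquad \hat\gamma_k=1-\frac{\ell_{r+1}}{\ell_k}.$$
We allow $\gamma_k=0$. Nothing is assumed about the ratios or the spacings of $\lambda_1,\dots,\lambda_r$.

## 3. Methodology

### 3.1. Motivation

Write $Xv_j=\lambda_j^{1/2}z_j$, where the $z_j$ are independent $N_n(0,I)$. With $Z=(z_1,\dots,z_r)$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$,
$$G=Z\Lambda Z^T+H,\qquad H=\sum_{j>r}\lambda_jz_jz_j^T .$$
The matrices $Z$ and $H$ are independent. Let $\xi_k$ be the $k$th unit eigenvector of $G$. Since $\hat v_k=\pm\ell_k^{-1/2}X^T\xi_k$,
$$(\ell_kI-H)\xi_k=Z\Lambda Z^T\xi_k,\qquad \ell_k\cos^2\theta_k=\xi_k^T(\ell_kI-H)\xi_k,\qquad \ell_k\sin^2\theta_k=\xi_k^TH\xi_k. \tag{2}$$

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $H$. If $\ell_k>\mu_1$, then (2) gives, for some unit vector $b\in\mathbb R^r$,
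$$\tan^2\theta_k=\frac{b^TZ^TH(\ell_kI-H)^{-2}Zb}{b^TZ^T(\ell_kI-H)^{-1}Zb}. \tag{3}$$
This is the usual low-rank perturbation identity; see Benaych-Georges and Nadakuditi (2011). The unknown $\Lambda$ no longer appears explicitly.

One expects each quadratic form in (3) to be close to a trace. Moreover, Weyl's inequalities give
$$\mu_{i+r}\le\ell_{i+r}\le\mu_i, \tag{4}$$
so the traces are nearly observable.

### 3.2. The estimator

Define $\hat\theta_k\in[0,\pi/2]$ and $\hat L$ by
$$\tan^2\hat\theta_k=\frac{\sum_{i=r+1}^n\ell_i(\ell_k-\ell_i)^{-2}}{\sum_{i=r+1}^n(\ell_k-\ell_i)^{-1}},\qquad \hat L=2\sum_{k=1}^r\sin^2\hat\theta_k. \tag{5}$$

**Remark 1.** The estimator is scale invariant and has no tuning parameter. It uses only $n$ and the sample eigenvalues.

**Remark 2.** The heuristic above fails if $H$ has an isolated eigenvalue near or above $\ell_k$. Such an eigenvalue would imitate an informative component. The core of the proof is a sharp bound on how far this can happen.

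## 4. Theoretical results

Our main result is the following.

**Theorem 1.** *Under Assumption 1, define for $k\le r$*
$$W_k=\sqrt n\,\max\big\{\hat\gamma_k,\ \gamma_k\cos^2\theta_k,\ \gamma_k\cos^2\hat\theta_k\big\}\,|\hat\theta_k-\theta_k| .$$
*Then for every $q\ge1$,*
$$(\mathrm EW_k^q)^{1/q}\le C_q\,r^5,$$
*where $C_q$ depends only on $q$.*

The first term of the maximum is observable. It gives a guarantee in which no property of $\Sigma$ appears.

**Corollary 1.** *For $\alpha\in(0,1)$ there is a constant $C_{r,\alpha}$ such that, for all $n$, $p$ and $\Sigma$ satisfying Assumption 1,*
$$P\Big(\big|\hat L^{1/2}-L^{1/2}\big|\le\frac{C_{r,\alpha}}{\hat\gamma_r\sqrt n}\Big)\ge1-\alpha .$$

**Remark 3.** The Frobenius ball around $\hat V\hat V^T$ of radius $\hat L^{1/2}+C_{r,\alpha}/(\hat\gamma_r\sqrt n)$ is therefore a confidence set for $VV^T$ at every sample size. On the same event, its radius exceeds the true distance by at most $2C_{r,\alpha}/(\hat\gamma_r\sqrt n)$.

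**Remark 4.** The rule of thumb of North et al. (1982) trusts a component when its relative sample gap is large compared with $n^{-1/2}$. In high dimension this does not make the error small. Corollary 1 shows that it does make the error known, in every dimension.

The other two terms in $W_k$ apply even when the sample shows no gap.

**Corollary 2.** *Under Assumption 1, if $\gamma_k>0$, then*
$$
\begin{aligned}
\mathrm E|\cos^3\hat\theta_k-\cos^3\theta_k|&\le C_r(n\gamma_k^2)^{-1/2},\\
\mathrm E|\cos^2\hat\theta_k-\cos^2\theta_k|&\le C_r(n\gamma_k^2)^{-1/3},\\
\mathrm E|\hat\theta_k-\theta_k|&\le C_r(n\gamma_k^2)^{-1/6}.
\end{aligned}
$$

**Remark 5.** The cube of the cosine is always estimated at the parametric rate. By Theorem 1, so is $\theta_k$ whenever $\cos\hat\theta_k$ is bounded away from zero. The slower rates arise only when $\hat v_k$ is almost orthogonal to the principal space.

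## 5. Minimax rate

Let $\mathcal C(p,\gamma)$ be the class of $p\times p$ covariance matrices with $0<\lambda_{r+1}\le(1-\gamma)\lambda_r$.

**Theorem 2.** *Let $n>r$, $0<\gamma\le1/2$ and $p\ge r+4n\gamma^2$. Put $\delta=\min\{1,(n\gamma^2)^{-1/3}\}$. Then*
$$\inf_T\sup_{\Sigma\in\mathcal C(p,\gamma)}\mathrm E|T-L|\asymp\delta,\qquad \inf_T\sup_{\Sigma\in\mathcal C(p,\gamma)}\mathrm E|T-\theta_r|\asymp\delta^{1/2}.$$
*The infima are over all measurable functions of $S$, and the implied constants depend only on $r$. The upper bounds are attained by $\hat L$ and $\hat\theta_r$, and they hold for every $p>r$.*

**Remark 6.** The least favourable matrices have rank of order $r+n\gamma^2$. For large $n\gamma^2$ they lie at the phase transition. Increasing the dimension further does not change the rate.

**Remark 7.** Squared overlaps of order $n^{-1/3}$ are a known feature of the critical window; see Bloemendal et al. (2016) and Bao and Wang (2022). The lower bound says that the data do not determine the overlap at this scale. The upper bound says that no other spectrum is harder.

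## 6. Concluding remark

Estimating a principal space needs a sample size that grows with the dimension. Estimating how far PCA is from that space needs only $n\gg\gamma^{-2}$. One formula achieves the optimal rate simultaneously for all gaps $\gamma\le1/2$.

Some limitations remain. Lemma 3 uses normality. The constants are not evaluated numerically, and the power of $r$ is not optimized. We also do not determine whether a confidence interval valid for all $\Sigma$ can have length of order $\delta$ on every class $\mathcal C(p,\gamma)$.

## Appendix

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $C$ is an absolute constant, and subscripts on $C$ show its dependence. We discard zero eigenvalues of $\Sigma$ and put $\lambda=\lambda_{r+1}$. Almost surely $H\ne0$.

For $x>\mu_1$, let $R=(xI-H)^{-1}$ and $\rho_i=(x-\mu_i)^{-1}$, and put
$$\tau_m=\sum_{i=1}^n\rho_i^m,\qquad \beta_m=\sum_{i=1}^n\mu_i\rho_i^m=x\tau_m-\tau_{m-1}.$$
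Define positive functions $c,s,\eta$ of $x$ by
$$c^2=\frac{\tau_1}{x\tau_2},\qquad s^2=1-c^2=\frac{\beta_2}{x\tau_2},\qquad \eta^2=\frac{\beta_4}{\beta_2\tau_2}.$$
Here $c$ is the cosine obtained by replacing the quadratic forms in (3) by traces, and $\eta$ measures the error of this replacement. Finally, put
$$d=(\lambda^{-1}-\tau_1)_+,\qquad \Gamma=\frac{d}{d+x\tau_2},\qquad J=\sqrt n\,\Gamma c,\qquad Y=\Gamma xc^2\,\frac{\beta_4}{\beta_3}.$$

**Lemma 1.**

*(a) For $m\ge1$, $x^{-1}\le\tau_{m+1}/\tau_m\le\beta_{m+1}/\beta_m\le\rho_1$. Both ratios are nondecreasing in $m$.*

*(b) We have $\rho_1^2\le\eta\tau_2$, $\sqrt{\tau_2}\le\eta\tau_1$, $J\eta\le Y$, and*
$$\Big(\sum_i\mu_i^2\rho_i^4\Big)^{1/2}\le\sqrt{x\beta_4}=\eta\beta_2/s .$$

*(c) The function $\eta$ is nonincreasing in $x$ and tends to $n^{-1/2}$ as $x\to\infty$. The ratio $\beta_2/\tau_1$ is nonincreasing in $x$. This remains true if the same nonnegative weights are inserted in both sums.*

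*Proof.* Part (a) follows from the Cauchy–Schwarz inequality and Chebyshev's association inequality, since $\rho_i$ increases with $\mu_i$.

By (a), $(\tau_2/\tau_1)^2\le\tau_4/\tau_2\le\eta^2\tau_2$, which gives the first two claims of (b). Also $\eta\le\beta_4/(\beta_3\sqrt{\tau_2})$ and $n\le x\tau_1$, which give $J\eta\le Y$. The last claim follows from $\mu_i\le x$.

For (c), the logarithmic derivatives of $\eta^2$ and of $\beta_2/\tau_1$ are
$$-4\frac{\beta_5}{\beta_4}+2\frac{\beta_3}{\beta_2}+2\frac{\tau_3}{\tau_2}\qquad\text{and}\qquad-2\frac{\beta_3}{\beta_2}+\frac{\tau_2}{\tau_1}.$$
Both are nonpositive by (a), which also holds with weights. The limit follows from $x\rho_i\to1$. □

**Lemma 2.**

*(a) For $x>\mu_1$, the number of eigenvalues of $H+Z\Lambda Z^T$ exceeding $x$ equals the number of positive eigenvalues of $Z^TRZ-\Lambda^{-1}$.*

*(b) Let $\zeta_i$ be independent $N_r(0,I)$ vectors and let $a_i$ be real numbers. Then $\|\sum_ia_i(\zeta_i\zeta_i^T-I)\|$ has $L^q$ norm at most $C_qr(\sum_ia_i^2)^{1/2}$.*

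*Proof.* By Sylvester's law of inertia, both numbers in (a) count the singular values of $R^{1/2}Z\Lambda^{1/2}$ that exceed one. For (b), bound the operator norm by the Frobenius norm and apply Rosenthal's inequality to each entry. □

The function $\tau_1$ decreases from $\infty$ to $0$ on $(\mu_1,\infty)$. Hence for each $t>0$ there is a unique $x(t)$ with $\tau_1=t$. In the next two lemmas we take $t\in(0,1/\lambda)$ and evaluate everything at $x=x(t)$. For fixed $t$, the number $d=\lambda^{-1}-t$ is deterministic, and the other quantities are smooth spectral functions of $H\ne0$.

Write $\partial_i$ for the derivative in $\mu_i$ at fixed $t$. Then
$$\partial_ix=\frac{\rho_i^2}{\tau_2},\qquad \partial_i\tau_m=m\rho_i^{m+1}-m\tau_{m+1}\frac{\rho_i^2}{\tau_2},\qquad \partial_i\beta_m=\rho_i^m+m\mu_i\rho_i^{m+1}-m\beta_{m+1}\frac{\rho_i^2}{\tau_2}.$$
Since $\rho_1\rho_i\le\tau_2$ and $x^{-1}\le\rho_i$, Lemma 1(a) gives
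$$|\partial_i\log x|\le\rho_i,\qquad|\partial_i\log\tau_m|\le m\rho_i,\qquad|\partial_i\log\beta_m|\le m\rho_i+\rho_i^m/\beta_m. \tag{6}$$

Call a positive smooth spectral function $w$ of $H\neq0$ *$K$-admissible* if it is bounded by some polynomial in $\mu_1$ and
$$|\partial_i\log w|\le K\big(\rho_i+\rho_i^3/\beta_3+\rho_i^4/\beta_4\big)\quad\text{for all }i. \tag{7}$$
Condition (7) is preserved by positive linear combinations, with the same $K$. It is preserved by products and quotients, with the constants added. By (6), $Y$ and $J$ are admissible with an absolute constant.

**Lemma 3.** *If $t\in(0,1/\lambda)$ and $w$ is $K$-admissible, then for every integer $q\ge1$,*
$$\mathrm E[wY^q]\le C_{K,q}\,\mathrm E[w].$$

*Proof.* Since $wY$ is $(K+C)$-admissible, it suffices by induction to treat $q=1$. Put
$$\omega=\tau_4/\tau_2,\qquad M=R^4-\omega R^2,\qquad \phi=wx\Gamma/\beta_3 .$$
Then $\operatorname{tr}M=0$, and $\phi$ satisfies (7) with constant $K+C$. The numbers $\rho_i^2$ and $\omega$ lie in $[x^{-2},\rho_1^2]$, and $\rho_1-x^{-1}=\mu_1\rho_1/x$. Therefore
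$$\|M\|\le\rho_1^2(\rho_1^2-x^{-2})\le2\mu_1\rho_1^4/x\le2\tau_2\beta_3. \tag{8}$$

Fix $j>r$. Gaussian integration by parts gives
$$\mathrm E[\phi\,z_j^TMz_j]=\mathrm E[\operatorname{div}_{z_j}(\phi Mz_j)]. \tag{9}$$
To justify it, note that $t/n\le\rho_1\le t$ and $n/t\le x\le\mu_1+n/t$. So $\beta_m$ is comparable to $\mu_1$, with constants depending on $n$ and $t$. Also $M$ is smooth in $H$ and vanishes at $H=0$. Hence the field $\phi Mz_j$ extends continuously by zero to $H=0$ and has bounded derivatives near that point. The field and its derivatives grow at most polynomially, so (9) is valid.

We now compute the divergence. With $x$ held fixed, differentiating the resolvent gives
$$\operatorname{div}_{z_j}(R^mz_j)=\tau_m+\lambda_jz_j^T\Big(\sum_{l=1}^m\tau_lR^{m+1-l}+mR^{m+1}\Big)z_j .$$
For a spectral function $f$ we have $\nabla_{z_j}f=2\lambda_j(Df)z_j$, where $Df$ has the eigenvectors of $H$ and the eigenvalues $\partial_if$. In particular $Dx=R^2/\tau_2$. We use $\partial R^m/\partial x=-mR^{m+1}$ and $\tau_1=t$. The identity $\tau_4=\omega\tau_2$ cancels both the trace term and the term linear in $R$. We obtain
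$$\operatorname{div}_{z_j}(\phi Mz_j)=\phi\,\lambda_jz_j^T(tM+N)z_j,$$
where
$$N=\tau_2R^3+\tau_3R^2+(4R^5-2\omega R^3)(I-2R^2/\tau_2)-2R^2D\omega+2M\,D\log\phi .$$
The matrix $N$ commutes with $H$ and does not depend on $j$. Thus (9) becomes
$$(\lambda_j^{-1}-t)\,\mathrm E[\phi\,\lambda_jz_j^TMz_j]=\mathrm E[\phi\,\lambda_jz_j^TNz_j].$$
Bound $N$ by $|N|=(N^2)^{1/2}$, use $\lambda_j^{-1}-t\ge d$, and sum over $j>r$. This gives
$$\mathrm E[\phi\operatorname{tr}(HM)]\le d^{-1}\mathrm E[\phi\operatorname{tr}(H|N|)]. \tag{10}$$

Both $\rho_i^2$ and $\omega$ are at most $\tau_2$. By (6) and (7), the $i$th eigenvalue of $N$ therefore satisfies
$$|N_i|\le\tau_3\rho_i^2+C_K\tau_2\rho_i^3+C_K\|M\|\big(\rho_i^3/\beta_3+\rho_i^4/\beta_4\big).$$
Multiply by $\mu_i$ and sum. By (8) and $\tau_3\beta_2\le\tau_2\beta_3$,
$$\operatorname{tr}(H|N|)\le C_K\tau_2\beta_3 .$$

On the other side of (10),
$$\operatorname{tr}(HM)=\beta_4-s^2x\tau_4=c^2\beta_4-s^2\tau_3\ge c^2\beta_4-\beta_3/x .$$
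Hence
$$\mathrm E[\phi c^2\beta_4]\le C_K\,\mathrm E\big[\phi\beta_3(x^{-1}+\tau_2/d)\big]=C_K\,\mathrm E\big[\phi\beta_3/(x\Gamma)\big].$$
By the choice of $\phi$, this reads $\mathrm E[wY]\le C_K\mathrm E[w]$. □

The freedom in the weight $w$ lets us pass from a fixed $t$ to a random one without a union bound.

**Lemma 4.** *For all $a,\epsilon>0$ and every integer $q\ge1$,*
$$P\big(J(x)\ge a\text{ and }\eta(x)\ge\epsilon\text{ for some }x>\mu_1\big)\le C_q(a\epsilon)^{-q}.$$

*Proof.* Let a prime denote differentiation in $t\in(0,1/\lambda)$, so that $x'=-1/\tau_2$. Then
$$-(\log c^2)'=\frac1{\tau_2}\Big(\frac{2\tau_3}{\tau_2}-\frac{\tau_2}{\tau_1}-\frac1x\Big).$$
We have $x^{-1}\le\tau_2/\tau_1\le\tau_3/\tau_2$ and $\tau_3/\tau_2-x^{-1}=\beta_3/(x\tau_2)$. So $-(\log c^2)'$ lies between $\beta_3/(x\tau_2^2)$ and twice that number.

Since $\Gamma=(1+t/(dc^2))^{-1}$,
$$-(\log\Gamma)'=(1-\Gamma)\big(t^{-1}+d^{-1}-(\log c^2)'\big).$$
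It follows that
$$\frac\psi2\le-(\log J)'\le3\psi,\qquad\text{where}\quad \psi=\frac{\beta_3}{x\tau_2^2}+\frac{x\tau_2}{d+x\tau_2}\Big(\frac1t+\frac1d\Big). \tag{11}$$
In particular $J$ decreases in $t$. It tends to $0$ as $t\uparrow1/\lambda$.

For each $t$, the weight $w=\psi\,aJ/(a+J)^2$ is admissible with an absolute constant. Lemma 3, Tonelli's theorem and (11) give
$$\mathrm E\int_0^{1/\lambda}wY^q\,\mathrm dt\le C_q\,\mathrm E\int_0^{1/\lambda}w\,\mathrm dt\le2C_q\int_0^\infty\frac{a\,\mathrm dJ}{(a+J)^2}=2C_q .$$

Suppose that $J\ge a$ and $\eta\ge\epsilon$ at some point. Then $t<1/\lambda$ there. As $t$ increases from that point, $J$ passes through all of $[a/2,a]$, while $\eta\ge\epsilon$ by Lemma 1(c). On this range $Y\ge J\eta\ge a\epsilon/2$. Hence
$$\int_0^{1/\lambda}wY^q\,\mathrm dt\ge\frac13\Big(\frac{a\epsilon}2\Big)^q\int_{a/2}^a\frac{a\,\mathrm dJ}{(a+J)^2}=\frac1{18}\Big(\frac{a\epsilon}2\Big)^q .$$
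Markov's inequality completes the proof. □

**Proof of Theorem 1.** Let $u_0$ be a large absolute constant. It suffices to show that, for all $u\ge u_0r$ and every integer $q\ge 1$,
$$P(W_k>Cu^5)\le C_q(r/u)^q. \tag{12}$$
Below, "with high probability" means outside an event of probability at most $C_q(r/u)^q$. Since $W_k\le\pi\sqrt n/2$, we may assume $\sqrt n>u^4$.

*Step 1: a reference point.* Put $\epsilon=u^{-4}$ and
$$\bar x=\min\{x\ge x(1/\lambda_k):\ \eta(x)\le\epsilon\}.$$
This point exists by Lemma 1(c), and it depends only on $H$. Bars denote values at $\bar x$. There are two cases.

- In **case A**, $\bar\tau_1=1/\lambda_k$ and $\bar\eta\le\epsilon$.
- In **case B**, $\bar\tau_1<1/\lambda_k$ and $\bar\eta=\epsilon$.

With high probability,
$$\bar J\bar\eta\le u. \tag{13}$$
In case A, either $\lambda_k=\lambda$ and $\bar J=0$, or we use $J\eta\le Y$ and Lemma 3 with $t=1/\lambda_k$ and $w=1$. In case B we use Lemma 4 with $a=u/\epsilon$.

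Let $h=2u/\sqrt{\bar\tau_2}$ and $\mathcal I=[\bar x-h,\bar x+h]$. By Lemma 1(b), $h/\bar x\le h\bar\rho_1\le2/u$. Thus $\mathcal I\subset(\mu_1,\infty)$. On $\mathcal I$, each of $x$, $\rho_i$, $\tau_m$, $\beta_m$ ($m\le4$), $c$, $s$ and $\eta$ equals its barred value times $1+O(1/u)$.

*Step 2: quadratic forms.* Let $\zeta_i^T$ be the rows of $Z$ in an eigenbasis of $H$. Given $H$, they are independent $N_r(0,I)$ vectors. With high probability, $\|\sum_{i\le r}\zeta_i\zeta_i^T\|\le u$, by the standard bound on the norm of a Gaussian matrix.

Also with high probability, for all $x\in\mathcal I$,
$$\|Z^TRZ-\tau_1I\|\le u\sqrt{\bar\tau_2},\qquad\|Z^THR^2Z-\beta_2I\|\le u\sqrt{\bar x\bar\beta_4}. \tag{14}$$
Indeed, each matrix has the form $F(x)=\sum_ia_i(x)(\zeta_i\zeta_i^T-I)$, with $|\mathrm da_i/\mathrm dx|\le C\bar\rho_1a_i(\bar x)$ on $\mathcal I$. We have
$$\sup_{\mathcal I}\|F\|\le\|F(\bar x)\|+\int_{\mathcal I}\|\mathrm dF/\mathrm dx\|\,\mathrm dx .$$
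By Lemma 2(b) and $h\bar\rho_1\le1$, the right side has conditional $L^q$ norm at most $C_qr(\sum_ia_i(\bar x)^2)^{1/2}$. Lemma 1(b) and Markov's inequality give (14). We work on these events from now on.

We need one deterministic fact. Let $x\in\mathcal I$ and $\vartheta(x)=\arccos c(x)$. Suppose that numbers $A$ and $B\ge0$ satisfy
$$|A-\tau_1|\le2u\sqrt{\bar\tau_2},\qquad|B-\beta_2|\le2u\sqrt{\bar x\bar\beta_4}. \tag{15}$$
Then $\chi=\arctan\sqrt{B/A}$ satisfies
$$|\chi-\vartheta(x)|\le Cu\bar\eta\bar c,\qquad \cos\chi\le C\bar c. \tag{16}$$

To see this, Lemma 1(b) gives $A=\tau_1(1+O(u\eta))$ and $B=\beta_2(1+O(u\eta/s))$, where $u\eta\le2u^{-3}$. Since $\tan^2\vartheta=\beta_2/\tau_1=s^2/c^2$,
$$|\tan\chi-\tan\vartheta|\le\frac{|B/A-\tan^2\vartheta|}{\tan\vartheta}\le\frac{Cu\eta}{c}.$$
This also gives $1+\tan\chi\tan\vartheta\ge1/(2c^2)$. Therefore $|\chi-\vartheta|\le\tan|\chi-\vartheta|\le Cu\eta c$, and (16) follows.

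*Step 3: the angles.* Since $\mathrm d\tau_1/\mathrm dx=-\tau_2$,
$$\tau_1(\bar x\pm h)=\bar\tau_1\mp(2+O(1/u))\,u\sqrt{\bar\tau_2}.$$
By (14) and Weyl's inequality, the $k$th largest eigenvalue of $Z^TRZ-\Lambda^{-1}$ is within $u\sqrt{\bar\tau_2}$ of $\tau_1-1/\lambda_k$ on $\mathcal I$. Lemma 2(a) then gives
$$\ell_k\le\bar x+h\ \text{ in both cases},\qquad\ell_k\in\mathcal I\ \text{ in case A}. \tag{17}$$

Put
$$\hat A(x)=\sum_{i>r}(x-\ell_i)^{-1},\qquad \hat B(x)=\sum_{i>r}\ell_i(x-\ell_i)^{-2}.$$
By (4), for $x>\mu_1$ we have $0\le\tau_1-\hat A\le r\rho_1$ and $0\le\beta_2-\hat B\le r\mu_1\rho_1^2$. So $(\hat A,\hat B)$ satisfies (15) throughout $\mathcal I$.

In case A, take $x=\ell_k$. By (14), the denominator and numerator in (3) also satisfy (15). Applying (16) to both pairs gives
$$\max(\cos\theta_k,\cos\hat\theta_k)\le C\bar c \tag{18}$$
and $|\hat\theta_k-\theta_k|\le Cu\bar\eta\bar c$. By (13), $\sqrt n\,\bar\Gamma|\hat\theta_k-\theta_k|\le Cu^2$.

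In case B, take $x=\bar x+h\ge\ell_k$. Lemma 1(c), applied to the numbers $\ell_{r+1},\dots,\ell_n$, gives $\tan^2\hat\theta_k\ge\hat B(x)/\hat A(x)$. So $\cos\hat\theta_k\le C\bar c$ by (16).

For $\theta_k$ we may assume $\cos\theta_k>0$. Let $b$ be the unit vector in the direction of $\Lambda Z^T\xi_k$, and let $\mathcal K=\{i:\mu_i<\ell_k\}$. This set contains every $i>r$, because $\mu_{r+1}\le\ell_{r+1}<\ell_k$. Expand the two quadratic forms in (2) in the eigenbasis of $H$ and omit the indices outside $\mathcal K$. This can only increase the form for $\cos^2\theta_k$ and decrease the form for $\sin^2\theta_k$. Together with Lemma 1(c), this gives
$$\tan^2\theta_k\ge\frac{\sum_{\mathcal K}(\zeta_i^Tb)^2\mu_i(\ell_k-\mu_i)^{-2}}{\sum_{\mathcal K}(\zeta_i^Tb)^2(\ell_k-\mu_i)^{-1}}\ge\frac{\sum_{\mathcal K}(\zeta_i^Tb)^2\mu_i\rho_i(x)^2}{\sum_{\mathcal K}(\zeta_i^Tb)^2\rho_i(x)} .$$
In the last ratio, the omitted terms total at most $u\mu_1\bar\rho_1^2$ in the numerator and $u\bar\rho_1$ in the denominator. With (14), the denominator and numerator therefore satisfy (15).

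So (18) holds in case B too. Both angles are then within $C\bar c$ of $\pi/2$. By (13), $\sqrt n\,\bar\Gamma|\hat\theta_k-\theta_k|\le C\bar J\le Cu/\epsilon$.

We have shown that, in both cases, (18) holds and
$$\sqrt n\,\bar\Gamma\,|\hat\theta_k-\theta_k|\le Cu^5. \tag{19}$$

*Step 4: the population gap.* We have $\bar\tau_1\le1/\lambda_k$ and $\bar d+\bar\tau_1=1/\lambda$. Hence
$$\bar\Gamma=\frac{\bar d\bar c^2}{\bar d\bar c^2+\bar\tau_1}\ge\lambda\bar d\bar c^2\ge\gamma_k\bar c^2 .$$
With (18) and (19), this bounds the second and third terms in $W_k$ by $Cu^5$.

*Step 5: the sample gap.* We need a lower bound on $\ell_{r+1}$. Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $H^+=\sum_{j>r+1}\lambda_jz_jz_j^T$, so that $\mu_{i+1}\le\nu_i\le\mu_i$. For $x>\nu_{r+1}$ put $T_m(x)=\sum_{i>r}(x-\nu_i)^{-m}$. We claim that, with high probability,
$$T_1(x)-u\sqrt{T_2(x)}<1/\lambda\quad\text{for all }x>\ell_{r+1}. \tag{20}$$

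If the inequality holds for all $x>\nu_{r+1}$, there is nothing to prove, since $\ell_{r+1}\ge\nu_{r+1}$. Otherwise let $x^+$ be the largest point at which it fails. This point depends only on $H^+$, so it is independent of $Z^+=(z_1,\dots,z_{r+1})$. Let $H^\circ$ be $H^+$ with its first $r$ eigenvalues replaced by zero. By Lemma 2(b), with high probability,
$$(Z^+)^T(x^+I-H^\circ)^{-1}Z^+\succ\big(T_1(x^+)-u\sqrt{T_2(x^+)}\big)I\succeq\lambda^{-1}I .$$
By Lemma 2(a), the matrix $H^\circ+\lambda Z^+(Z^+)^T$ then has $r+1$ eigenvalues above $x^+$. This matrix is dominated by $G$. Hence $\ell_{r+1}>x^+$, which proves (20).

Let $g=\bar x-\ell_{r+1}$, which is positive by (4), and take $x=\bar x-g/2$. For $i>r$ we have $x-\nu_i\ge(\bar x-\nu_i)/2$, so $T_2(x)\le4\bar\tau_2$. Interlacing and Lemma 1(b) give
$$T_1(\bar x)\ge\bar\tau_1-(r+1)\bar\rho_1\ge\bar\tau_1-u\sqrt{\bar\tau_2},\qquad T_2(\bar x)\ge\bar\tau_2-(r+1)\bar\rho_1^2\ge\bar\tau_2/2 .$$
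By convexity, $T_1(x)\ge T_1(\bar x)+gT_2(\bar x)/2$. Inserting these bounds in (20) yields
$$g\bar\tau_2/4\le\bar d+3u\sqrt{\bar\tau_2}.$$
Using (17) and $\bar x^2\bar\tau_2\ge n$, we get
$$\hat\gamma_k\le\frac{g+h}{\bar x}\le\frac{4\bar d}{\bar x\bar\tau_2}+\frac{14u}{\sqrt n}.$$
Since $\hat\gamma_k\le1$ and $\min(1,y)\le2y/(1+y)$, it follows that $\hat\gamma_k\le8\bar\Gamma+14u/\sqrt n$. With (19), this bounds the first term in $W_k$ by $Cu^5$. This proves (12). □

**Proof of Corollary 1.** The triangle inequality and $\hat\gamma_k\ge\hat\gamma_r$ give
$$\hat\gamma_r\sqrt n\,|\hat L^{1/2}-L^{1/2}|\le\Big(2\sum_{k\le r}W_k^2\Big)^{1/2}.$$
Apply Theorem 1 and Markov's inequality. □

**Proof of Corollary 2.** Let $y=\max(\cos\theta_k,\cos\hat\theta_k)$ and $\Delta=|\hat\theta_k-\theta_k|$. Then $y^2\Delta\le W_k/(\gamma_k\sqrt n)$. Moreover,
$$|\cos^3\hat\theta_k-\cos^3\theta_k|\le3y^2\Delta,\qquad|\cos^2\hat\theta_k-\cos^2\theta_k|\le(3y^2\Delta)^{2/3},\qquad\Delta^3\le(\pi/2)^2y^2\Delta .$$
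The second inequality follows from the first by subadditivity of $a\mapsto a^{2/3}$. The third uses $\Delta\le\arcsin y\le\pi y/2$. Now apply Theorem 1. □

The lower bound uses one published result. From here on, the auxiliary notation of the preceding proofs is no longer in force.

**Lemma 5** (Bloemendal and Virág, 2013, Theorems 1.1 and 1.7). *Let $\ell_i(h)$ be the eigenvalues of a $W_m(n,I+hvv^T)$ matrix with $\|v\|=1$, where different values of $h$ use the same standard normal variables. Put*
$$\kappa=(n^{-1/2}+m^{-1/2})^{-2/3},\qquad\sigma=\sqrt{nm}/\kappa^2 .$$
*Suppose that $\min(n,m)\to\infty$ and $\kappa(1-h\sqrt{n/m})\to w\in\mathbb R$. Then $\{\ell_i(h)-(\sqrt n+\sqrt m)^2\}/\sigma$ converges in law to a finite random variable $\Xi_i(w)$. The convergence is joint over finitely many indices $i$ and finitely many such sequences $h$. Moreover, $\Xi_1(w)\to+\infty$ in probability as $w\to-\infty$.*

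**Proof of Theorem 2.** The upper bounds follow from Corollary 2, since $\gamma_k\ge\gamma$ and all the quantities involved are bounded. We prove the lower bounds.

*Step 1: a prior.* Put $h=\gamma/(1-\gamma)$, so that $\gamma\le h\le2\gamma\le1$. Let $2\le m\le p-r+1$. We work in dimension $r-1+m$ and pad $\Sigma$ with zeros. Take
$$\Sigma=O\,\mathrm{diag}(\underbrace{\lambda_*,\dots,\lambda_*}_{r-1},\,1+h,\,1,\dots,1)\,O^T,$$
where $O$ is Haar distributed and $\lambda_*\ge2$. This prior is supported in $\mathcal C(p,\gamma)$. Write $\Sigma^{-1}=I-A$, where
$$A=(1-\lambda_*^{-1})\sum_{j<r}v_jv_j^T+\gamma v_rv_r^T .$$
The posterior density of $O$ is proportional to $\exp\{\operatorname{tr}(nSA)/2\}$.

Let $Q_\varphi$ be the rotation through the angle $\varphi$ in the plane spanned by $\hat v_r$ and $\hat v_{r+1}$. Reveal the orbit $\{Q_\varphi O:0\le\varphi<2\pi\}$ to the statistician. This can only lower the Bayes risk.

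Fix a point of the orbit, with matrices $A$ and $V$, and put $e_\varphi=Q_\varphi^T\hat v_r$. The conditional density of $\varphi$ is proportional to
$$\exp\{(\ell_r-\ell_{r+1})\,e_\varphi^TAe_\varphi/2\}.$$
Along the orbit, $\theta_1,\dots,\theta_{r-1}$ are constant and $\cos^2\theta_r=e_\varphi^TVV^Te_\varphi$. Also $|T-\theta_r|\ge|\cos T-\cos\theta_r|$. So it suffices to bound from below the expected conditional Bayes risks of $\cos^2\theta_r$ and $\cos\theta_r$ under absolute loss.

These conditional risks are bounded continuous functions of $\ell_r-\ell_{r+1}$ and of the compressions of $A$ and $VV^T$ to the plane. By equivariance, their expectations may be computed at $O=I$.

*Step 2: reduction to rank one.* If $r>1$, let $\lambda_*\to\infty$ with $n$ and $m$ fixed. Block inversion gives
$$(nS+I)^{-1}\to0\oplus(S_0+I)^{-1},$$
where $S_0\sim W_m(n-r+1,I+hvv^T)$ is the Schur complement of the leading block of $nS$, and $v=v_r$. So the $r$th and $(r+1)$th eigenpairs of $nS$ converge to the first two eigenpairs of $S_0$. If $r=1$, simply put $S_0=nS$.

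Since $n-r+1\ge\max(2,n/r)$, we may rename this number $n$, at the cost of constants depending on $r$. From now on $\ell_1,\ell_2$ are the first two eigenvalues of $S_0$. Let $y=(y_1,y_2)^T$ contain the inner products of the corresponding eigenvectors with $v$, and put $\varrho=\|y\|$.

The two compressions converge to $\gamma yy^T$ and $yy^T$. After a shift of $\varphi$, the limiting problem has $\cos\theta_r=\varrho|\cos\varphi|$, and $\varphi$ has density proportional to $\exp(-a\sin^2\varphi)$, where
$$a=\gamma(\ell_1-\ell_2)\varrho^2/2 .$$
If $a$ is bounded, this density is bounded below by a positive constant. The two conditional Bayes risks are then at least constant multiples of $\varrho^2$ and $\varrho$. It remains to choose $m$ so that, with probability at least $1/3$,
$$a\le C\qquad\text{and}\qquad\varrho^2\ge\delta/C. \tag{21}$$

If the lower bounds failed, the ratio of the risk to the claimed rate would tend to zero along some sequence of $(n,p,\gamma)$. Passing to a subsequence, it suffices to prove (21) in two situations: $n\gamma^2$ is bounded, or $n\gamma^2\to\infty$. The constant in (21) may depend on the sequence.

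*Step 3: $n\gamma^2$ is bounded.* Take $m=2$. Then $\varrho=1$, and
$$\mathrm E(\ell_1-\ell_2)\le nh+2\,\mathrm E\|S_0-\mathrm ES_0\|\le C(n\gamma+\sqrt n).$$
So $\mathrm Ea$ is bounded, and (21) follows from Markov's inequality.

*Step 4: $n\gamma^2\to\infty$.* By Lemma 5, we can fix $w<0$ such that $P(\Xi_1(w)-\Xi_1(0)>1)>1/2$. Put
$$\kappa_0=\big(n^{-1/2}+(nh^2)^{-1/2}\big)^{-2/3},\qquad m=\lfloor nh^2(1+2w/\kappa_0)\rfloor .$$
Then $m\le\min(n,4n\gamma^2)$, so this dimension is allowed. We also have
$$\kappa(1-h\sqrt{n/m})\to w,\qquad\kappa\asymp m^{1/3}\asymp1/\delta,\qquad\gamma\sigma\asymp\kappa .$$
Lemma 5 therefore gives
$$\gamma(\ell_1-\ell_2)=O_P(1/\delta). \tag{22}$$

The dual matrix of $S_0$ has the form $(1+h)zz^T+H$, where $z$ and $H$ do not depend on $h$. Hence $F(h)=\ell_1(h)+\ell_2(h)$ is convex, each summand is nondecreasing, and
$$F'(h)=\frac{\ell_1y_1^2+\ell_2y_2^2}{1+h}.$$
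By Lemma 5, $\ell_1,\ell_2\in[n/2,5n]$ with probability tending to one. On that event $F'(h)\asymp n\varrho^2$.

Let $h_-=\sqrt{m/n}$ and $h_+=\sqrt{m/n}\,(1-2w/\kappa)$. These correspond to the parameters $0$ and $2w$ in Lemma 5. Both $h-h_-$ and $h_+-h$ are asymptotic to $|w|\sqrt{m/n}/\kappa=|w|\sigma\kappa/n$. Convexity gives
$$\frac{\ell_1(h)-\ell_1(h_-)}{h-h_-}\le F'(h)\le\frac{F(h_+)-F(h)}{h_+-h}.$$
The numerator on the right is $O_P(\sigma)$. So $\varrho^2=O_P(\delta)$, and $a=O_P(1)$ by (22). The numerator on the left eventually exceeds $\sigma$ with probability at least $1/2$, which gives $\varrho^2\ge\delta/C$. This proves (21) and the theorem. □

## References

Baik J, Ben Arous G, Péché S. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann Probab 2005;33:1643–97.

Bao Z, Ding X, Wang J, Wang K. Statistical inference for principal components of spiked covariance matrices. Ann Statist 2022;50:1144–69.

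Bao Z, Wang D. Eigenvector distribution in the critical regime of BBP transition. Probab Theory Related Fields 2022;182:399–479.

Batson J, Spielman DA, Srivastava N. Twice-Ramanujan sparsifiers. SIAM J Comput 2012;41:1704–21.

Benaych-Georges F, Nadakuditi RR. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Adv Math 2011;227:494–521.

Bernstein A, Goldberg LR, Gunther N, Kercheval AN, Lan T, Lin Y, Yao D. Principal component error in high-dimensional factor models. 2026; arXiv:2609.20550.

Bloemendal A, Knowles A, Yau HT, Yin J. On the principal components of sample covariance matrices. Probab Theory Related Fields 2016;164:459–552.

Bloemendal A, Virág B. Limits of spiked random matrices I. Probab Theory Related Fields 2013;156:795–825. Theorem numbers refer to arXiv:1011.1877.

Bourgade P, Mody K, Pain M. Optimal local law and central limit theorem for β-ensembles. Comm Math Phys 2022;390:1017–79.

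Cai TT, Guo Z. Accuracy assessment for high-dimensional linear regression. Ann Statist 2018;46:1807–36.

Cai TT, Ma Z, Wu Y. Sparse PCA: optimal rates and adaptive estimation. Ann Statist 2013;41:3074–110.

Dey R, Lee S. Asymptotic properties of principal component analysis and shrinkage-bias adjustment under the generalized spiked population model. J Multivariate Anal 2019;173:145–64.

Ding X. Convergence of sample eigenvectors of spiked population model. Comm Statist Theory Methods 2015;44:3825–40.

Jirak M, Wahl M. Quantitative limit theorems and bootstrap approximations for empirical spectral projectors. 2022; arXiv:2208.12871.

Koltchinskii V, Lounici K. New asymptotic results in principal component analysis. Sankhya A 2017;79:254–97.

Mestre X. On the asymptotic behavior of the sample estimates of eigenvalues and eigenvectors of covariance matrices. IEEE Trans Signal Process 2008;56:5353–68.

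Naumov A, Spokoiny V, Ulyanov V. Bootstrap confidence sets for spectral projectors of sample covariance. Probab Theory Related Fields 2019;174:1091–132.

North GR, Bell TL, Cahalan RF, Moeng FJ. Sampling errors in the estimation of empirical orthogonal functions. Mon Weather Rev 1982;110:699–706.

Paul D. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. Statist Sinica 2007;17:1617–42.

Wang R, Xu X. High-dimensional two-sample test under spiked covariance. Manuscript, Beijing Institute of Technology.
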